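\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Location Choice in Varian's Model of Sales:\\ A Unique Symmetric Location Equilibrium for $n$ Identical Firms, and All Location Equilibria of Nakagawa's Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakagawa (2017) added a location stage to Varian's model of sales. For two firms, quadratic transportation cost and a restricted set of parameters, he constructed a symmetric equilibrium in which each firm earns only the monopoly profit from its own fans. We strengthen this result in three ways. First, the symmetric location equilibrium exists, is unique and yields that profit for any number of identical firms and any size and valuation of the informed market. The transportation cost may be any continuous, strictly increasing function that stays below the fans' valuation within a firm's territory. Second, for quadratic cost we give this equilibrium explicitly at all parameter values. Third, we find every location equilibrium of the quadratic duopoly on a parameter region that contains Nakagawa's. When informed consumers are worth serving, the asymmetric equilibria form one infinite sequence, up to exchanging the firms. In each, the firms alternate along a finite geometric progression of rescaled locations. This determines all equilibrium profits on that region.
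\end{abstract}

\section{Introduction}
In Varian (1980), a firm sells to loyal consumers and competes for informed consumers, who buy at the lowest price. Prices are random in equilibrium, and competition absorbs all the profit that the informed market could provide. Nakagawa (2017) asked whether this conclusion survives when firms first choose their products. In his model, two firms locate on a Hotelling line. Each has a unit mass of fans with valuation $1$ at its own end, and a mass $x$ of informed consumers with valuation $y$ sits at the center. Transportation cost is quadratic, and
\begin{equation}\label{old}
x\ge 1,\qquad xy<\tfrac34(1+x).
\end{equation}
He constructed a symmetric subgame perfect equilibrium in which each firm earns $1$. When $y(1+x)>1$, both locations and prices are random.

That construction does not show how much depends on the special assumptions, or what other equilibria the game has. To address both questions, we replace the line by $n\ge2$ segments of length $1/2$ that meet at the center. We allow all $x,y>0$ and any continuous, strictly increasing transportation cost $t$ with $t(0)=0$ and $t(1/2)<1$. As in Nakagawa's model, each firm stays on its own segment. There are three main results.

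First, there is exactly one symmetric location equilibrium, and it gives every firm a profit of $1$ (Proposition~\ref{sym}). Whenever a monopolist could earn more than $1$, locations are random, and so are prices with positive probability. In any equilibrium, symmetric or not, at most one firm earns more than $1$ (Proposition~\ref{one}).

Second, for quadratic cost we obtain the symmetric equilibrium explicitly for all $n$, $x$ and $y$ (Proposition~\ref{closed}). If $x<1$ and $y>3/4$, it differs in kind from Nakagawa's. Firms never locate near the center, and an interior location can have positive probability.

Third, for two firms, quadratic cost, and $x\ge1$ or $y\le3/4$, we list all location equilibria (Proposition~\ref{all}). This region contains \eqref{old}. If $y(1+x)>1$, the list consists of the symmetric equilibrium and, for each $N\ge1$, one asymmetric equilibrium that uses $N$ locations other than the endpoints, together with its mirror image. The set of equilibrium profits is infinite exactly when $(y-1/4)(1+x)\ge1$. On the same region we also find the two highest equilibrium profits for any number of firms (Proposition~\ref{many}).

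Section 2 sets up the game, Section 3 solves the price subgames, and Section 4 solves the location stage. Section 5 interprets the results and states what remains open. The longer proofs are in the appendices.

\subsection{Literature}
The closest work is Nakagawa (2017), which builds on Hotelling (1929) and d'Aspremont et al.\ (1979). His Propositions 5--7 are special cases of our Propositions~\ref{sym} and~\ref{closed}. He also notes the pure asymmetric equilibrium, which is the case $N=1$ of our list. His Proposition 4, in a section devoted to symmetric equilibria, is worded as saying that every subgame perfect equilibrium pays $1$. Our Proposition~\ref{all} shows that, in his model, this wording is correct exactly when $y(1+x)\le1$. Three other lines of research are related.

The first concerns asymmetric models of sales. Baye et al.\ (1992) described the many price equilibria of Varian's model. Shelegia and Wilson (2021) treated heterogeneous firms as competing in utilities, as we do when we use delivered prices. Myatt and Ronayne (2025) allow unequal costs and captive audiences, and add a prior choice of technology. Our calculation of profits in the price game adapts the threshold argument of Siegel (2009) for all-pay contests. We give a full proof because we need tied locations, and because profit drops when a firm's price exceeds what its fans will pay.

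The second concerns investment before a contest or an auction. M\"unster (2007) found asymmetric pure equilibria that leave a rent and symmetric mixed equilibria that dissipate it. Quint and Kojima (2026) prove existence and essential uniqueness of the symmetric investment equilibrium for a class of advertising auctions. When the fans' valuation does not limit the best-placed firm's profit, our location stage has the form of investment before a second-price auction, and our uniqueness result is in the spirit of theirs. In general, profit in our model is neither convex nor concave in the price that a firm has to beat, and we argue directly.

The third concerns spatial competition. Bester et al.\ (1996) found infinitely many mixed location equilibria in the quadratic Hotelling model. Those arise from a failure to coordinate on sides of the market, whereas here each firm's side is fixed. The star-shaped market is borrowed from Chen and Riordan (2007).

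\section{The Model}
There are $n\ge2$ firms and $n$ segments of length $1/2$ with a common endpoint, the \emph{center}. At the outer end of segment $i$, called Firm $i$'s \emph{home}, lives a unit mass of fans. They value Firm $i$'s product at $1$ and consider no other. At the center lives a mass $x>0$ of informed consumers, who value every product at $y>0$. Traveling a distance $d$ costs $t(d)$, where $t:[0,1/2]\to[0,1)$ is continuous and strictly increasing, and $t(0)=0$. Production is costless.

In the first stage, the firms simultaneously choose points on their own segments. Let $d_i\in[0,1/2]$ be Firm $i$'s distance from the center. In the second stage, they observe all locations and simultaneously set prices $p_i\ge0$. A consumer buys one unit if price plus transportation cost does not exceed her valuation. Informed consumers choose the lowest \emph{delivered price} $q_i=p_i+t(d_i)$ and split equally in a tie. Nakagawa's model is the case $n=2$, $t(d)=d^2$ under \eqref{old}, with coordinates $z_1=1/2-d_1$ and $z_2=1/2+d_2$.

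A subgame perfect equilibrium consists of a Nash equilibrium of each price subgame and a Nash equilibrium of the resulting first-stage game, both in mixed strategies. We call the latter a \emph{location equilibrium}. It is \emph{symmetric} if all $d_i$ have the same distribution. Our uniqueness and classification results concern location strategies and profits, not price strategies.

Define
\[
r(d)=1-t(\tfrac12-d),\qquad \theta(d)=t(d)+\frac{r(d)}{1+x},\qquad R(d)=t(d)+r(d).
\]
The highest price that fans accept is $r(d)$, and the corresponding delivered price is $R(d)$. A delivered price below $\theta(d)$ earns less than $r(d)$ even if it attracts all informed consumers. These three functions are continuous and strictly increasing. Moreover, $r(1/2)=1$ and
\[
R(d)-\theta(d)\ge\delta:=\frac{x\,r(0)}{1+x}>0 .
\]
We write $t_i,r_i,\theta_i,R_i$ for the values at $d_i$.

A firm that must beat a delivered price $m$ can serve its fans, both groups, or only the informed consumers. Accordingly, let
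\[
P(d,m)=\max\bigl\{r(d),\ (1+x)\min\{m-t(d),r(d)\},\ x(m-t(d))\bigr\}.
\]
This function is continuous. Comparing the three terms gives
\begin{equation}\label{slope}
P(d,m)=r(d)+\int_{\theta(d)}^\infty g(d,u)\,\mathbf 1\{u<m\}\,du,
\end{equation}
where $g(d,u)$ equals $1+x$ for $u<R(d)$, equals $0$ for $R(d)\le u<R(d)+r(d)/x$, and equals $x$ for larger $u$.

\begin{lem}\label{basic}
A firm at $d$ earns at most $P(d,m)$ from any delivered price $q\le m$. If every delivered price below $m$ attracts all informed consumers with probability one, then the supremum of its profit is at least $P(d,m)$.
\end{lem}
\begin{proof}
A price $p\le m-t(d)$ earns at most $(1+x)p$ if $p\le r(d)$, and at most $xp$ otherwise. For the second claim, the price $r(d)$ earns at least $r(d)$, which suffices if $m\le t(d)$. If $m>t(d)$, use also prices just below $\min\{m-t(d),r(d)\}$ and just below $m-t(d)$.
\end{proof}

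\section{Price Game}
Fix the locations and define Firm $i$'s \emph{threshold}
\[
m_i=\min\Bigl\{y,\ \min_{j\ne i}\theta_j\Bigr\}.
\]
One formula gives the profits in all subgames.

\begin{prop}\label{price}
Every price subgame has an equilibrium. In every equilibrium, Firm $i$ earns $P(d_i,m_i)$.
\end{prop}
\begin{proof}
Existence is proved in Appendix A and the formula in Appendix B.
\end{proof}

Prices must be random when the two firms nearest the center are close rivals for the informed market.

\begin{lem}\label{nopure}
Label the firms so that $d_1\le\dots\le d_n$. If $\theta_2<\min\{y,R_1\}$, then the subgame has no equilibrium in pure strategies.
\end{lem}
\begin{proof}
Suppose it has one. We find a firm $i$ with $\theta_i\le\theta_2$ whose rivals all have delivered prices above $\theta_2$. If all delivered prices exceed $\theta_2$, take $i=1$. Otherwise, let $i$ have the lowest delivered price, so that $\theta_i\le q_i\le\theta_2$. No rival ties with it, since a tied firm would undercut. Each rival $j$ therefore sells only to its fans, so $q_j=R_j\ge R_1>\theta_2$.

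By Lemma~\ref{basic}, Firm $i$ earns at least $P(d_i,m)$ for some $m>\theta_2$. Since $\theta_i\le\theta_2<R_i$ and $m_i\le\theta_2$, \eqref{slope} gives $P(d_i,m)>P(d_i,\theta_2)\ge P(d_i,m_i)$. This contradicts Proposition~\ref{price}.
\end{proof}

\section{Location Game}
By Proposition~\ref{price}, the location game does not depend on which price equilibria are played. Given the rivals' strategies, Firm $i$'s expected profit at $d$ is $\Pi_i(d)=E[P(d,m_i)]$. This is continuous in $d$, so every point in the support of an equilibrium strategy is a best response. Also,
\begin{equation}\label{lose}
\Pi_i(d)=r(d)\quad\text{if $m_i\le\theta(d)$ with probability one.}
\end{equation}
In particular, $\Pi_i(1/2)=1$. We begin with profits.

\begin{prop}\label{one}
In every location equilibrium, all firms earn at least $1$. At least $n-1$ firms earn exactly $1$ and have their homes in their supports.
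\end{prop}
\begin{proof}
Home guarantees $1$. As in Nakagawa's argument, consider the outermost point $\bar d_i$ of Firm $i$'s support. For all firms $i$ except at most one, some rival $j$ has $\bar d_j\le\bar d_i$. By \eqref{lose}, such a firm earns $r(\bar d_i)\le1$. Hence it earns $1$, and $\bar d_i=1/2$.
\end{proof}

\paragraph{Symmetric Equilibrium}
A firm without rivals would earn $\max_dP(d,y)$. Whether this exceeds $1$ decides whether locations are dispersed.

\begin{prop}\label{sym}
For all $n\ge2$, all $x,y>0$ and every $t$ as in Section 2, there is exactly one symmetric location equilibrium, and each firm earns $1$ in it. If $\max_dP(d,y)\le1$, all firms stay at home. Otherwise, locations are random, and with positive probability the firms reach a price subgame that has no pure equilibrium.
\end{prop}
\begin{proof}
\emph{Existence and profit.} The distributions on $[0,1/2]$ form a convex, weakly compact set. Assign to each distribution $G$ the mixed best responses to $n-1$ rivals who use $G$. Since $P$ is continuous, this correspondence has a closed graph and nonempty convex values. It therefore has a fixed point by the theorem of Fan (1952) and Glicksberg (1952). Profits equal $1$ by Proposition~\ref{one}.

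\emph{Uniqueness.} For a symmetric equilibrium $G$, put $H(u)=\Pr(m_i>u)$. This equals $\Pr(\theta_j>u)^{n-1}$ for $u<y$ and $0$ for $u\ge y$. By \eqref{lose}, the only location with $\theta(d)\ge y$ that can be used is home. Thus $H$ determines $G$. By \eqref{slope}, the expected profit is
\begin{equation}\label{PiH}
\Pi(d)=r(d)+\int_{\theta(d)}^\infty g(d,u)H(u)\,du .
\end{equation}

Suppose that $\tilde G$ is a different symmetric equilibrium, with corresponding functions $\tilde H$ and $\tilde\Pi$. Define
\[
\Delta(s)=\int_s^\infty(\tilde H-H)\,du,\qquad s^*=\sup\{s:\Delta(s)\ne0\},\qquad J=(s^*-\delta,s^*).
\]
Since $H$ and $\tilde H$ are right-continuous and distinct, $\Delta$ is not identically zero. We have $s^*\le y$ and $H=\tilde H$ on $[s^*,\infty)$. Because $g(d,u)=1+x$ for $u<\theta(d)+\delta$,
\[
\tilde\Pi(d)-\Pi(d)=(1+x)\Delta(\theta(d))\quad\text{whenever }\theta(d)\in J .
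\]

Take an open subinterval of $J$ on which $\Delta>0$. If $\theta(d)$ lies in it, then $\Pi(d)<\tilde\Pi(d)\le1$, so $d$ is outside the support of $G$. Hence $H$ is constant on this subinterval. The right derivative $H-\tilde H$ of $\Delta$ is then nondecreasing, so $\Delta$ is convex there. The same argument applies to $-\Delta$. Thus $|\Delta|$ is convex on each component of $\{s\in J:\Delta(s)\ne0\}$.

At the right end of a component, $\Delta$ vanishes. By convexity it cannot also vanish at the left end, which must therefore be $s^*-\delta$. So there is only one component, and by the definition of $s^*$ it is all of $J$. We may assume that $\Delta>0$ on $J$. Then $H$ equals a constant $h$ on $J$. A positive convex function that tends to zero at the right endpoint has a negative right derivative, so $\tilde H>h$ on $J$. In particular, $h<1$.

It follows that the support of $G$ contains a point $d$ with $\theta(d)\le s^*-\delta$. Take the largest such point. Then $H=h<\tilde H$ on the whole interval $(\theta(d),s^*)$, while $H=\tilde H$ beyond it. By \eqref{PiH}, $\tilde\Pi(d)>\Pi(d)=1$, which is impossible.

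\emph{Dispersion.} If $\max_dP(d,y)\le1$, home is always a best response. Suppose instead that $\max_dP(d,y)>1$. A firm whose rivals all stay at home then has a profitable deviation. This is immediate if $y\le\theta(1/2)$. If $y>\theta(1/2)$, a location $d$ slightly below $1/2$ earns
\[
(1+x)\bigl(\theta(\tfrac12)-t(d)\bigr)=1+(1+x)\bigl(t(\tfrac12)-t(d)\bigr)>1 .
\]
So the least point $d_0$ of the equilibrium support is below $1/2$, while $1/2$ is in the support by Proposition~\ref{one}. By \eqref{lose}, $\theta(d_0)<y$. With positive probability, every firm is close enough to $d_0$ that $\theta_j<\min\{y,R(d_0)\}$, and Lemma~\ref{nopure} applies.
\end{proof}

\paragraph{Quadratic Transportation Cost}
For the rest of this section, let $t(d)=d^2$, so that $R(d)=3/4+d$. If $y(1+x)\le1$, then $P(d,y)\le1$ for all $d$, and the symmetric equilibrium has every firm at home. Suppose that $y(1+x)>1$, and put
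\[
W=1+x,\qquad Y=\min\Bigl\{y,\frac14+\frac1W\Bigr\},\qquad \hat w=1+4x\Bigl(Y-\frac1W\Bigr),\qquad v=\sqrt{W\hat w}.
\]
Here $Y$ is the largest possible threshold, and $1<\hat w\le v\le W$. We rescale locations by
\[
w=1+2xd\in[1,W],
\]
so that the center is $1$ and home is $W$, and we regard $\Pi_i$ as a function of $w$. Let $\phi(w)=\sqrt{2Ww+4x^2-W^2}$. Then
\begin{equation}\label{phi}
\phi(w)^2-w^2=4x^2-(W-w)^2=4x^2r(d)\ge3x^2 .
\end{equation}

The affine map $s\mapsto1-3x+4xWs$ sends $\theta(d)$ to $w^2$, $R(d)$ to $\phi(w)^2$, and $Y$ to $v^2$. The third branch of $g$ is never reached, because $Y\le\frac14+\frac1{1+x}<\frac34+\frac3{4x}\le R(d)+r(d)/x$. Writing $M_i=\min\{v,\min_{j\ne i}w_j\}$ and $B_i(u)=1+x\Pr(M_i>u)$, we obtain from \eqref{slope} and \eqref{phi}
\begin{equation}\label{integral}
\Pi_i(w)=r(d)+\frac{E\bigl[(\min\{M_i,\phi(w)\}^2-w^2)^+\bigr]}{4x}
=\frac1{2x^2}\int_w^{\phi(w)}uB_i(u)\,du .
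\end{equation}
Since $\phi\phi'=W$, indifference over an interval of locations amounts to $wB_i(w)=WB_i(\phi(w))$. We solve this equation from the outside in.

Let $w^\circ=1+2x(Y-3/4)$, so that $\phi(w)\ge v$ exactly when $w\ge w^\circ$. Put
\[
w^*=\max\{\hat w,w^\circ\},\qquad
\gamma=\begin{cases}W/\hat w,&\text{if }\hat w\ge w^\circ,\\ 1/r(Y-3/4),&\text{if }\hat w<w^\circ.\end{cases}
\]
We have $w^*\le v$, because in the second case $w^\circ<\phi(w^\circ)=v$. Define
\[
C(u)=\begin{cases}
1,&\text{if }u\ge v,\\
\gamma,&\text{if }w^*\le u<v,\\
(W/u)\,C(\phi(u)),&\text{if }1\le u<w^*.
\end{cases}
\]
By \eqref{phi}, the recursion ends after finitely many steps, so $C(u)$ is a finite product.

\begin{prop}\label{closed}
Let $t(d)=d^2$, $n\ge2$ and $y(1+x)>1$. The symmetric location equilibrium is given by
\[
\Pr(w_i>u)=\Bigl(\frac{\min\{W,C(u)\}-1}{x}\Bigr)^{1/(n-1)}\qquad(1\le u<v),
\]
with all remaining probability at home.
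\end{prop}
\begin{proof}
The verification is in Appendix C.
\end{proof}

\begin{remark}
We have $Y\le3/4$ exactly when $x\ge1$ or $y\le3/4$. In that case $C(u)=W/u$ on $[1,\hat w]$, so
\[
\Pr(d_i>d)=\Bigl(\frac{1-2d}{1+2xd}\Bigr)^{1/(n-1)}\qquad\text{for }0\le d\le2\Bigl(Y-\frac1{1+x}\Bigr),
\]
and the rest of the probability is at home. For $n=2$, these are Nakagawa's strategies.

If $x<1$ and $y>3/4$, then $\phi(1)<v$ and $C(1)>W$, so firms avoid a neighborhood of the center. For example, take $n=2$, $x=1/2$ and $y=5/6$. Each firm chooses $d=1/12$ with probability $3/13$ and home with probability $1/4$, and otherwise mixes continuously over $(1/12,1/3)$.
\end{remark}

\paragraph{Asymmetric Equilibria}
Now let $n=2$, $Y\le3/4$ and $y(1+x)>1$. Write $f(u)=u+1/u$. For an integer $N\ge1$, put
\begin{equation}\label{ladder}
\lambda=\min\bigl\{W^{1/N},\hat w^{1/(N-1)}\bigr\},\qquad b=\lambda^{N-1},\qquad
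\beta=\frac{W\,[f(W/b)-f(\lambda)]}{x(W-b)},
\end{equation}
where $\lambda=W$ if $N=1$. Define a profile $\mathcal E_N$ as follows.
\begin{itemize}
\item The points $w=1,\lambda,\dots,\lambda^{N-1}$ are assigned to the two firms alternately, with the last point $b$ going to Firm 1. Each firm uses only its own points and its home.
\item For $k\le N-2$, the owner of $\lambda^k$ chooses $w>\lambda^k$ with probability $(W\lambda^{-k-1}-1)/x$.
\item Firm 1 stays at home with probability $\beta$.
\end{itemize}
In $\mathcal E_1$, Firm 1 is at the center and Firm 2 is at home.

\begin{prop}\label{all}
Let $n=2$ and $t(d)=d^2$, and suppose that $x\ge1$ or $y\le3/4$.
\begin{enumerate}
\item[(a)] If $y(1+x)<1$, the only location equilibrium has both firms at home. If $y(1+x)=1$, the location equilibria are the profiles in which one firm stays at home and the other uses any distribution over its home and the center. In both cases all profits equal $1$.
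\item[(b)] If $y(1+x)>1$, the location equilibria are exactly the symmetric equilibrium, the profiles $\mathcal E_N$ for $N\ge1$, and the profiles obtained from these by exchanging the firms. In $\mathcal E_N$, Firm 2 earns $1$ and Firm 1 earns
\[
V_N=1+\frac{W(W-b)(\hat w-b)}{4x^2b},\qquad b=\min\{W^{(N-1)/N},\hat w\}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
Necessity and sufficiency are proved in Appendix C.
\end{proof}

\begin{remark}
If $(y-1/4)(1+x)\ge1$, then $\hat w=W$ and
\[
V_N=1+\Bigl(\frac{1+x}{x}\sinh\frac{\log(1+x)}{2N}\Bigr)^2,
\]
which decreases strictly to $1$. Otherwise $\hat w<W$, and $V_N=1$ for all large $N$.

As an example satisfying \eqref{old}, take $x=7$, $y=1/2$ and $N=3$. Firm 1 chooses $d=0$ and $d=3/14$ with probabilities $4/7$ and $3/7$. Firm 2 chooses $d=1/14$ and $d=1/2$ with probabilities $6/7$ and $1/7$. The profits are $57/49$ and $1$.
\end{remark}

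These equilibria persist with more firms, and the first two give the two highest profits.

\begin{prop}\label{many}
Let $n\ge2$, $t(d)=d^2$ and $y(1+x)>1$, and suppose that $x\ge1$ or $y\le3/4$. Each $\mathcal E_N$, with Firms $3,\dots,n$ at home, is a location equilibrium. If one firm is at the center and all others are at home, the central firm earns $V_1=(1+x)Y$. In every other location equilibrium, no firm earns more than $V_2$, and $V_2<V_1$.
\end{prop}
\begin{proof}
The proof is at the end of Appendix C.
\end{proof}

\section{Conclusions and Remarks}
Nakagawa's conclusion that competition absorbs the profit of the informed market does not depend on duopoly, on quadratic cost or on \eqref{old}. It holds in the unique symmetric location equilibrium of the general model, and it holds for all firms but at most one in every equilibrium.

Symmetry is needed for the remaining firm. A firm earns a rent only if its whole support lies nearer the center than the outermost location of every rival. In Nakagawa's duopoly, the possible rents are exactly $0$ and the numbers $V_N-1$. The continuous dispersion that he found is also special to the symmetric equilibrium, since every other equilibrium of that duopoly has finite support.

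We have not listed the asymmetric equilibria for three or more firms, for other transportation costs, or for the region $x<1$, $y>3/4$. Propositions~\ref{one} and~\ref{sym} apply in all these cases, but a full classification there remains open.

\appendix
\section{Existence of price equilibria}
We use the theorem of Simon and Zame (1990). Suppose that finitely many players have compact metric strategy spaces, and that $Q$ is a bounded, upper hemicontinuous correspondence from strategy profiles to nonempty, compact, convex sets of payoff vectors. Then $Q$ has a Borel selection for which the game has a mixed Nash equilibrium.

Restrict prices to $[0,\max\{1,y\}]$, since higher prices earn nothing. Let $Q(p)$ be the set of profit vectors that arise when consumers choose optimally and may divide in any way among their optimal choices, including not buying. This correspondence is bounded and has a closed graph and nonempty convex values. Take a selection $\psi$ and an equilibrium of the resulting game, with profits $\bar\pi_i$. We show that it is an equilibrium of the actual subgame.

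Let
\[
\bar\psi_i(p)=p_i\Bigl(\mathbf 1\{p_i\le r_i\}+x\,\mathbf 1\bigl\{q_i\le y\text{ and }q_i\le q_j\text{ for all }j\bigr\}\Bigr).
\]
This bounds both $\psi_i$ and the actual profit from above. Its expectation against the rivals' strategies is left-continuous in $p_i$, vanishes at $p_i=0$, and agrees with that of $\psi_i$ at all but countably many prices. The supremum of this expectation is therefore $\bar\pi_i$. It follows that $\bar\pi_i\ge r_i>0$, so prices are almost surely positive. It also follows that $\psi_i=\bar\psi_i$ almost surely in equilibrium.

The selection cannot give all informed consumers to two firms at once. Hence a tie at a lowest delivered price not exceeding $y$ has probability zero. Outside such ties, the actual profit equals $\bar\psi_i$. So Firm $i$ earns $\bar\pi_i$ in the actual subgame, and no deviation earns more. \qed

\section{Profits in the price game}
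Fix an equilibrium of a price subgame, with profits $\pi_i$. The formula in Proposition~\ref{price} follows from Lemmas~\ref{lower} and~\ref{upper}.

\begin{lem}\label{lower}
$\pi_i\ge P(d_i,m_i)\ge r_i$.
\end{lem}
\begin{proof}
Each Firm $j$ can secure $r_j$, so $q_j\ge\theta_j$ almost surely. Now apply Lemma~\ref{basic} with $m=m_i$.
\end{proof}

\begin{lem}\label{single}
At most one firm has $\pi_i>r_i$.
\end{lem}
\begin{proof}
Suppose that Firms $i$ and $j$ both do. Every best response of Firm $i$ has $p_i>0$ and $q_i\le y$, and wins an expected share of at least $\varepsilon=(\pi_i-r_i)/(xy)$ of the informed market. Let $\bar q_i$ be the top of the support of $q_i$. Taking best responses that tend to $\bar q_i$, we get $\Pr(q_l\ge\bar q_i)\ge\varepsilon$ for every $l\ne i$. The same reasoning applies to Firm $j$.

Hence $\bar q_i=\bar q_j$, and both firms have an atom there. When Firm $i$ uses this price, by independence it ties with Firm $j$ for the lowest delivered price with positive probability. A small price cut then raises its expected share by an amount bounded away from zero and loses no fans. This contradicts optimality.
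\end{proof}

\begin{lem}\label{upper}
$\pi_i\le P(d_i,m_i)$.
\end{lem}
\begin{proof}
Suppose that $\pi_i>P(d_i,m_i)$, and let $q$ be the bottom of the support of $q_i$. By Lemma~\ref{basic} and the continuity of $P$, we have $q>m_i$. Since $\pi_i>r_i$, we also have $q\le y$. Thus $m_i=\theta_j$ for some $j\ne i$, and $\pi_j=r_j$ by Lemma~\ref{single}.

Put $h=\Pr(q_l\ge q\text{ for all }l\ne i)$. Taking best responses of Firm $i$ that tend to $q$ gives
\begin{equation}\label{ibound}
\pi_i\le(q-t_i)\bigl(\mathbf 1\{q\le R_i\}+xh\bigr).
\end{equation}
In particular, $h>0$. With any delivered price below $q$, Firm $j$ wins all informed consumers with probability at least $h$. If $R_j<q$, it could earn $r_j(1+xh)>\pi_j$. So $q\le R_j$, and letting its delivered price rise to $q$ gives
\begin{equation}\label{jbound}
(q-t_j)(1+xh)\le r_j=(1+x)(m_i-t_j).
\end{equation}

If $d_i\ge d_j$, then \eqref{ibound} and \eqref{jbound} give $\pi_i\le r_j\le r_i$, a contradiction. If $d_i<d_j$, add $(t_j-t_i)(1+xh)\le(t_j-t_i)(1+x)$ to \eqref{jbound} to obtain
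\[
(q-t_i)(1+xh)\le(1+x)(m_i-t_i).
\]
When $q\le R_i$, we have $m_i-t_i<r_i$, and so $\pi_i\le(1+x)(m_i-t_i)\le P(d_i,m_i)$. When $q>R_i$, we have
\[
\pi_i\le(1+x)(m_i-t_i)-(q-t_i)\le x(m_i-t_i)\le P(d_i,m_i).
\]
Both cases contradict the supposition.
\end{proof}

\section{Remaining proofs}
\begin{proof}[Proof of Proposition~\ref{closed}]
We first note that $\gamma\ge W/w^*\ge1$. This is clear if $w^*=\hat w$. If $w^*=w^\circ>\hat w$, then $\phi(w^*)^2=W\hat w<Ww^*$, and \eqref{phi} gives
\[
\gamma=1+\frac{(W-w^*)^2}{\phi(w^*)^2-(w^*)^2}>1+\frac{W-w^*}{w^*}=\frac W{w^*}.
\]

Next we check that the formula defines a distribution, using induction on the number of steps in the recursion. We claim that $C\ge\gamma$ on $[1,v)$. Let $u<w^*$. If $\phi(u)<v$, then $C(u)\ge C(\phi(u))\ge\gamma$. If $\phi(u)\ge v$, then $w^\circ\le u$, so $w^*=\hat w$ and $C(u)=W/u>\gamma$. This proves the claim, which gives $C(u)\ge C(u')$ whenever $u<u'$ and $u'\ge w^*$. For $u<u'<w^*$, the same inequality follows inductively from $\phi(u)<\phi(u')$. Right-continuity also passes from $\phi(u)$ to $u$. So the strategy is well defined, and $B_i=\min\{W,C\}$ when all rivals use it.

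Let $\bar\Pi(w)=\frac1{2x^2}\int_w^{\phi(w)}uC(u)\,du$. This function is absolutely continuous, with derivative $[WC(\phi(w))-wC(w)]/(2x^2)$ almost everywhere. The derivative is zero on $(1,w^*)$ and equals $(W-\gamma w)/(2x^2)\le0$ on $(w^*,v)$. On $[v,W]$ we have $\bar\Pi=r(d)\le1$.

Moreover, $\bar\Pi(w^*)=1$. If $w^*=\hat w$, this follows from
\[
4x^2\bar\Pi(\hat w)=4x^2-(W-\hat w)^2+(W/\hat w-1)(W\hat w-\hat w^2)=4x^2.
\]
Otherwise $\phi(w^*)=v$, and $\bar\Pi(w^*)=\gamma\,r(Y-3/4)=1$. Hence $\bar\Pi\le1$ everywhere, with equality on $[1,w^*]$.

By \eqref{integral}, $\Pi_i\le\bar\Pi\le1$. Any support point $w<W$ lies in $[1,w^*]$. For all $u>w$ we have $B_i(u)<W$, and hence $B_i(u)=C(u)$. So $\Pi_i(w)=\bar\Pi(w)=1$. Home also earns $1$. The profile is therefore an equilibrium, and it is the only symmetric one by Proposition~\ref{sym}.
\end{proof}

The next two proofs use a simpler form of the profit function. Suppose that $Y\le3/4$ and $y(1+x)>1$. Then $\phi(w)\ge v$ for all $w\in[1,W]$, and \eqref{integral} gives
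\begin{equation}\label{U}
U_i(w):=4x^2\bigl(\Pi_i(w)-1\bigr)=x\,E\bigl[(M_i^2-w^2)^+\bigr]-(W-w)^2 .
\end{equation}
Thus $U_i<0$ on $[v,W)$, and $U_i(W)=0$. If $w\le v$, no rival puts probability on $(w,W)$, and $\sigma$ is the probability that all rivals are at home, then $U_i(w)$ equals
\[
F_\sigma(w):=x\sigma(v^2-w^2)-(W-w)^2 .
\]
Since $v^2=W\hat w$,
\begin{equation}\label{top}
F_\sigma(b)=\frac{W(W-b)(\hat w-b)}{b}\qquad\text{if }1+x\sigma=\frac Wb .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{all}]
(a) Since $m_i\le3/4\le R(d)$, the profit is $\max\{r(d),(1+x)(m_i-d^2)\}$. If $y(1+x)\le1$, every $d\in(0,1/2)$ earns less than $1$, so only home and the center can be used. The center earns $3/4$ against a rival at the center, and $\max\{3/4,y(1+x)\}$ against a rival at home. Home always earns $1$. This proves (a).

(b) Let $j$ denote Firm $i$'s rival, and put $T_j(u)=1+x\Pr(w_j>u)$. By \eqref{U}, at $w<v$ the right and left derivatives of $U_i$ are
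\[
2\bigl(W-wT_j(w)\bigr)\quad\text{and}\quad2\bigl(W-wT_j(w-)\bigr).
\]
Consequently, if $T_j=W/a$ in the interior of a closed interval $I\subset[1,v]$ that contains $a$, then
\begin{equation}\label{parabola}
U_i(w)=U_i(a)-\frac{W(w-a)^2}{a}\qquad(w\in I).
\end{equation}
Steps 1--3 show that every equilibrium is on the list, and Step 4 proves the converse.

\emph{Step 1: a first-order condition.} Fix an equilibrium. Let $A_i$ be the support of $w_i$ with $W$ removed, and let $A=A_1\cup A_2$. These sets lie in $[1,v)$ and are closed relative to $[1,W)$. The set $A$ is nonempty, because the center earns $WY>1$ against a rival at home. We claim that
\begin{equation}\label{foc}
T_j(a-)=T_j(a)=W/a\qquad\text{for every }a\in A_i .
\end{equation}
If $a>1$, optimality gives $T_j(a-)\le W/a\le T_j(a)$, and $T_j$ is nonincreasing. If $a=1$, it gives $T_j(1)\ge W=T_j(1-)$. This proves the claim.

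At $a=\min A$ we have $T_j(a-)=W$, so $\min A=1$. Also, if $a\in A_i\setminus A_j$, then $T_j$ is constant near $a$, and \eqref{foc} shows that $a$ is an isolated point of $A$.

\emph{Step 2: the shape of the supports.} Suppose that $A$ is an interval with more than one point. It has no isolated points, so $A_1=A_2=A$. By \eqref{foc}, $T_1=T_2$ on $A$, and all remaining probability is at home. The equilibrium is then the symmetric one.

If $A=\{1\}$, one firm has an atom at $1$, and by \eqref{foc} the other firm does not use that point. We set $N=1$ in this case.

In every other case, $A$ contains two consecutive points $a<a'$. Consider any such pair, with $a\in A_i$. Then $T_j(a'-)=T_j(a)=W/a$, so $a'\notin A_i$ by \eqref{foc}. Therefore $a'\in A_j$ and
\begin{equation}\label{tail}
T_i(a)=T_i(a'-)=W/a',
\end{equation}
which in turn shows that $a\notin A_j$. By Step 1, both points are isolated in $A$. So $a$ is the least point of $A$ or has an immediate predecessor, and $a'$ is the greatest point or has an immediate successor.

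If $a<a'<a''$ are consecutive and $a\in A_i$, then $a''\in A_i$, so $U_i(a)=U_i(a'')$. Applying \eqref{parabola} on $[a,a']$ and on $[a',a'']$ gives
\[
\frac{(a'-a)^2}{a}=\frac{(a''-a')^2}{a''},\qquad\text{that is,}\qquad a'=\sqrt{aa''}.
\]
Start from one consecutive pair and pass to successors and predecessors. The points obtained form a geometric progression in $[1,W]$ with a ratio $\lambda>1$. The process must therefore stop in both directions, and it can stop only at the extreme points of $A$. Hence $A=\{1,\lambda,\dots,\lambda^{N-1}\}$ for some $N\ge2$. The owners alternate, and \eqref{tail} gives the probabilities stated for $k\le N-2$.

\emph{Step 3: the ratio.} Let $b=\max A$ and call its owner Firm 1. Let $\beta$ be the probability that Firm 1 stays at home. By \eqref{foc}, Firm 2 stays at home with probability $\sigma=(W/b-1)/x>0$, so $\max U_2=0$. Firm 1's value is $U_1(b)=F_\sigma(b)$. It is nonnegative, and it is zero if $\beta>0$. By \eqref{top}, $b\le\hat w$, with equality if $\beta>0$. For $N=1$ we have $b=1<\hat w$, so $\beta=0$ and the profile is $\mathcal E_1$.

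For $N\ge2$, Firm 2 uses $a=b/\lambda$. By \eqref{parabola}, $U_2(a)=F_\beta(b)+W(b-a)^2/a$. Now $(W-b)^2=Wb\,[f(W/b)-2]$ and $(b-a)^2/a=b\,[f(\lambda)-2]$. So the condition $U_2(a)=0$ is equivalent to
\begin{equation}\label{last}
x\beta(v^2-b^2)=Wb\,[f(W/b)-f(\lambda)] .
\end{equation}
Since $b<v$ and $f$ is strictly increasing on $[1,\infty)$, we get $\lambda\le W/b$, with equality exactly when $\beta=0$. Thus $\lambda^N\le W$ and $\lambda^{N-1}\le\hat w$, and at least one of these is an equality. This is the value of $\lambda$ in \eqref{ladder}.

If $\beta>0$, then $b=\hat w$ and $v^2-b^2=b(W-b)$, so \eqref{last} gives the value of $\beta$ in \eqref{ladder}. If $\beta=0$, that formula also gives $0$. The equilibrium is therefore $\mathcal E_N$, and \eqref{top} gives the profit $V_N$.

\emph{Step 4: each $\mathcal E_N$ is an equilibrium.} Define $\lambda$, $b$ and $\beta$ by \eqref{ladder}, and put $\sigma=(W/b-1)/x$. Then $1<\lambda\le W/b$ and $b\le\hat w$, so $b<v$ and
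\[
0\le\beta<\frac{W[f(W/b)-2]}{x(W-b)}=\sigma .
\]
Each firm's prescribed tail probabilities thus lie in $[0,1)$ and decrease strictly, so the strategies are well defined. Either $\lambda=W/b$ and $\beta=0$, or $b=\hat w$. In both cases \eqref{last} holds.

To each point $a=\lambda^k<b$ attach the interval $[\max\{1,a/\lambda\},a\lambda]$, and to $b$ attach $[\max\{1,b/\lambda\},v]$. If Firm $i$ owns $a$, then $T_j=W/a$ in the interior of the attached interval. By \eqref{parabola}, $a$ maximizes $U_i$ on it. Successive points $a$ and $a\lambda^2$ of the same firm give the same value, since their intervals meet at $a\lambda$ and $(a\lambda-a)^2/a=(a\lambda^2-a\lambda)^2/(a\lambda^2)$.

Firm 1's intervals cover $[1,v]$. The common value at its points is $F_\sigma(b)\ge0$, and this is zero if $\beta>0$. Since $U_1\le0$ on $[v,W]$ and $U_1(W)=0$, Firm 1's strategy is optimal.

For $N\ge2$, Firm 2's intervals cover $[1,b]$, and the common value at its points is zero by \eqref{last}. For every $N$, we have $U_2=F_\beta$ on $[b,v]$. If $\beta=0$, this is nonpositive. If $\beta>0$, then $F_\beta\le F_\sigma=U_1\le0$ on $[b,v]$. Finally, $U_2\le0$ on $[v,W]$ and $U_2(W)=0$. So Firm 2's strategy is optimal as well.
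\end{proof}

\begin{proof}[Proof of Proposition~\ref{many}]
Adding firms at home does not change the thresholds of Firms 1 and 2. An added firm's threshold never exceeds Firm 2's, so its profit at any location is at most $\max\Pi_2=1$. Each extended $\mathcal E_N$ is therefore an equilibrium. Also, the expression in \eqref{top} is strictly decreasing in $b$ on $[1,\hat w]$, so $V_1>V_2\ge1$.

Now take any equilibrium in which a firm, say Firm 1, earns more than $1$. If all its rivals stay at home, its profit is $\max\{r(d),W(Y-d^2)\}$. This is maximized only at the center, where it equals $WY=V_1$.

Suppose instead that some rival $j$ does not always stay at home. Let $b$ be the top of the support of $w_1$. Then $b<v$, because $U_1(b)>0$. By \eqref{lose}, no rival has a support point in $[b,W)$. So Firm $j$ has a support point $a<b$. Since $M_j\le b$, and $xa^2+(W-a)^2$ is increasing for $a\ge1$,
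\[
0\le U_j(a)\le x(b^2-a^2)-(W-a)^2\le x(b^2-W).
\]
Hence $b\ge\sqrt W>1$.

The rivals' supports are closed, so they also avoid a neighborhood of $b$. On that neighborhood $U_1=F_\sigma$, where $\sigma$ is the probability that all rivals are at home. The first-order condition at $b$ is $1+x\sigma=W/b$, so $U_1(b)$ is given by \eqref{top}. It is positive, so $\sqrt W\le b<\hat w$. By the monotonicity noted above, $U_1(b)$ is at most the value of \eqref{top} at $\sqrt W$, which is $4x^2(V_2-1)$.
\end{proof}

\end{document}
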